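# Burstiness-Constrained Markov Decision Processes: A Short Proof of the Feasibility and Reduction Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A burstiness constraint bounds the cost accumulated over every time interval by an affine function of the interval's length. Golan's thesis reduces a finite Markov decision process (MDP) with such a constraint, imposed with probability 1, to an unconstrained MDP, and determines feasibility by computing a threshold function. We give a short proof of this result that treats finite and infinite horizons together.

The reduction holds for real costs of any dimension. For a scalar cost, we prove that the threshold iteration terminates for arbitrary real data, whereas the thesis proves this for integer multiples of a common unit. For vector costs, the single-threshold statement of the thesis is false. We give a counterexample, and show that finitely many thresholds suffice when the horizon is finite or the data in each coordinate have a common unit.

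## 1 Introduction

A process is bursty when much of its load arrives in short periods. In the model of Cruz [Cru91], a cost sequence $(d_t)$ is allowed a rate $\rho$ and a burst size $\sigma$:

$$\sum_{t=t_1}^{t_2} d_t\le \rho\,(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2. \tag{1.1}$$

A Burstiness-Constrained MDP (BCP) asks for the best policy among those whose costs satisfy (1.1) with probability 1.

Golan [Gol16] solves this problem by appending a *deficit* to the state. A state is feasible when its deficit is below a threshold, and the threshold is found by iterating an explicit operator. Deleting the infeasible states and actions then leaves an ordinary MDP. The thesis distributes this result over the lemmas of its Chapters 4–6. We state it as Theorem 4.1 and prove it without using those lemmas.

The proof has three steps.

1. The states visited by a feasible policy survive every round of a deletion procedure. This identifies all feasible policies, for both horizons and independently of the objective.
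2. One elementary equivalence turns a round of deletion into an update of thresholds.
3. For a scalar cost, the errors of this update are eventually only copied from one state to another. Since they tend to zero, they must vanish.

The first step replaces the separate finite and infinite horizon analyses of the thesis. The third gives termination without a lower bound on the progress of an iteration, and therefore needs no common unit for the data.

One part of the original statement has to be corrected. A single threshold per state is claimed in [Gol16] for costs of any dimension $K$, but this fails for $K=2$, even with integer data. For vector costs we prove a version with finitely many thresholds, assuming a finite horizon or a common unit in each coordinate.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 introduces the deficit and states the theorem. Its feasibility and optimization parts are proved in Sections 5 and 6. Section 7 contains examples, and Section 8 concludes.

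## 2 Scientific Background and Literature Survey

### 2.1 Markov Decision Processes

Our only external tools for the theorem are the following facts on unconstrained MDPs with finite action sets and bounded rewards [Put14, Chapters 4, 6 and 9]. Optimality is over all history-dependent randomized policies.

- With finitely many states and a finite horizon, the value satisfies Bellman's backward recursion. Choosing a maximizing action at each step is optimal.
- With countably many states and a discount factor $\gamma\in(0,1)$, the value is the unique bounded solution of Bellman's equation. Choosing a maximizing action at each state is optimal.
- With finitely many states, some stationary deterministic policy maximizes the expected average reward.

### 2.2 Sample-Path Constraints and Energy Games

The BCP model, the augmented state and the operator $\mathcal F$ below are taken from [Gol16]. A journal treatment appears in [GS24]. We had access only to its abstract, so our comparisons and corrections concern the thesis alone.

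The deficit obeys Lindley's queueing recursion [Lin52]. Piunovskiy [Piu06] and McMahan and Zhu [MZ24] use state augmentation for other sample-path constraints. Repeated deletion of states is the classical construction of a largest controlled invariant set, due to Bertsekas [Ber72], and our first step is an instance of it.

BCP feasibility is also an energy game with a bounded battery, in the sense of Bouyer et al. [BFL08]. The battery level is $\sigma$ minus the deficit. Brim et al. [BCD11] analyze threshold iteration for energy games with integer weights, where termination follows by counting. Kozachinskiy [Koz20] handles real weights, without a battery bound, using a different algorithm. Juhl, Larsen and Raskin [JLR13] use finite sets of extremal vectors in games with several resources. Related MDP models are studied in [BKN16] and [BBN20].

Finally, $\mathcal F$ is a truncated min-max function, and eventual periodicity of the iterates of min-max functions is a known theme [Gun94]. We claim no priority for that phenomenon. Lemma 5.3 proves directly the instance that we need.

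## 3 BCP Problem Formulation

The state set $S$ and the action sets $A(s)$ are finite and nonempty. Action $a$ in state $s$ yields a reward $r(s,a)\in\mathbb R$ and a cost $d(s,a)\in\mathbb R^K$, and leads to $s'$ with probability $p(s'|s,a)$. Given $\sigma,\rho\in\mathbb R^K$, write

$$c(s,a)=d(s,a)-\rho,\qquad \operatorname{Succ}(s,a)=\{s':p(s'|s,a)>0\}.$$

Inequalities, minima, maxima and the positive part $z^+=\max\{z,0\}$ act coordinatewise. An empty minimum is $+\infty$ and an empty maximum is $-\infty$. We call the data *commensurable* if, for each coordinate $k$, the numbers $d^k(s,a)$, $\rho^k$ and $\sigma^k$ are integer multiples of some $q_k>0$.

A time-dependent model with finite horizon $N$ fits the same notation. Let $S$ be the disjoint union of its state sets $S_0,\dots,S_N$. Give each state of $S_N$ one action, which carries the terminal reward and cost and has no successors. The process stops after this action.

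Policies may be randomized and history-dependent. A policy is *feasible for* $s$ if, starting from $s$, its costs satisfy (1.1) with probability 1. We seek the supremum, over feasible policies, of one of the objectives

$$\mathbb E\sum_{t=0}^{N} r(s_t,a_t),\qquad \mathbb E\sum_{t=0}^{\infty}\gamma^t r(s_t,a_t),\qquad \liminf_{n\to\infty}\frac1{n+1}\,\mathbb E\sum_{t=0}^{n} r(s_t,a_t).$$

## 4 Reformulation as a State-Constrained MDP

### 4.1 State Augmentation

Put $c_t=c(s_t,a_t)$. Given $y_0\in\mathbb R^K$, define the deficit by $y_{t+1}=(y_t+c_t)^+$, and call $x_t=(s_t,y_t)$ the *augmented state*. Since $y_{t+1}+c_{t+1}=\max\{y_t+c_t,0\}+c_{t+1}$, induction gives

$$y_t+c_t=\max\Big\{y_0+\sum_{i=0}^{t}c_i,\ \max_{1\le j\le t}\sum_{i=j}^{t}c_i\Big\}. \tag{4.1}$$

A policy is *feasible for* $(s,y)$ if, starting from $x_0=(s,y)$, it satisfies

$$y_t+c_t\le\sigma\quad\text{for all } t,\text{ with probability }1. \tag{4.2}$$

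We call $(s,y)$ feasible if such a policy exists. By (4.1), the case $y=0$ is exactly the original constraint. Once $y_0$ is fixed, $y_t$ is a function of the original history, so no new class of policies is needed.

### 4.2 Feasibility Recursions

For $X\subseteq S\times\mathbb R^K$, let $A_X(s,y)$ be the set of actions $a\in A(s)$ such that

$$y+c(s,a)\le\sigma\quad\text{and}\quad \big(s',(y+c(s,a))^+\big)\in X\ \text{ for all } s'\in\operatorname{Succ}(s,a).$$

Repeatedly delete the states that have no such action:

$$X_0=S\times\mathbb R^K,\qquad X_{n+1}=\{x:A_{X_n}(x)\ne\emptyset\}.$$

The sets $X_n$ decrease, because $X_1\subseteq X_0$ and $A_X$ is monotone in $X$. Put $X_\infty=\bigcap_n X_n$ and $A^F=A_{X_\infty}$.

For $K=1$, the operator of [Gol16] acts on functions $b:S\to[-\infty,+\infty]$ by

$$\mathcal F\{b\}(s)=\max_{a\in A(s):\,f_b(s,a)\ge0}\big(\min\{\sigma,f_b(s,a)\}-c(s,a)\big),\qquad f_b(s,a)=\min_{s'\in\operatorname{Succ}(s,a)}b(s').$$

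Set $b_0\equiv+\infty$ and $b_{n+1}=\mathcal F\{b_n\}$. These are the iterates of Algorithm 4 of the thesis.

For general $K$, we keep all the candidates instead of their maximum. Let $M_0(s)=\{(+\infty,\dots,+\infty)\}$. Let $M_{n+1}(s)$ be the finite set of vectors $\min\{\sigma,f\}-c(s,a)$, where

$$a\in A(s),\qquad f=\min_{s'\in\operatorname{Succ}(s,a)}m_{s'}\ge0,\qquad m_{s'}\in M_n(s').$$

### 4.3 Main Result

The *restricted MDP* has states $X_\infty$, actions $A^F(x)$ and rewards $r(s,a)$. Under action $a$, it moves from $(s,y)$ to $(s',(y+c(s,a))^+)$ with probability $p(s'|s,a)$.

**Theorem 4.1.** *Consider a BCP with finite state and action sets, real data, and a finite or infinite horizon.*

a. *The feasible augmented states are exactly those of $X_\infty$. A policy is feasible for $x_0$ if and only if, with probability 1, $a_t\in A^F(x_t)$ for all $t$.*

b. *If $K=1$, then $b_{T+1}=b_T$ for some finite $T$. The function $y^*=b_T$ is the greatest fixed point of $\mathcal F$, and $(s,y)$ is feasible if and only if $y\le y^*(s)$.*

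c. *Let $K$ be arbitrary. If the horizon is finite or the data are commensurable, then $X_T=X_\infty$ for some finite $T$. In this case $(s,y)$ is feasible if and only if $y\le m$ for some $m\in M_T(s)$.*

d. *For each objective and each feasible $(s,y)$, the BCP and the restricted MDP have the same value $J(s,y)$. They also have the same optimal policies, up to histories of probability zero. The value is nonincreasing in $y$.*

e. *For the finite horizon and discounted objectives, some deterministic function of $(s_t,y_t)$ is an optimal policy. The same holds for the average objective if the restricted MDP can reach only finitely many states from $x_0$. This condition holds for commensurable data.*

Parts (a), (d) and (e) correspond to Lemmas 4.2–4.4, 4.6(b), 5.2–5.3 and 6.3–6.4 of [Gol16]. Part (b) corresponds to Lemmas 4.6(a,c), 5.1 and 6.1–6.2, and part (c) is their corrected vector version.

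For the average objective with infinitely many reachable states, we do not assert that the supremum is attained. The thesis writes a maximum there, but its only source for attainment is the finite-state theory.

## 5 Feasibility Determination

### 5.1 Feasible States and Policies

The first lemma proves Theorem 4.1(a) and shows that the restricted MDP is well defined.

**Lemma 5.1.**

a. *$x\in X_\infty$ if and only if $A^F(x)\neq\emptyset$.*

b. *A policy is feasible for $x_0$ if and only if, with probability 1, $a_t\in A^F(x_t)$ for all $t$.*

c. *$x_0$ is feasible if and only if $x_0\in X_\infty$.*

*Proof.* The set $A^F(x)=\bigcap_n A_{X_n}(x)$ is a decreasing intersection of finite sets. It is nonempty exactly when they all are, which proves (a).

The condition in (b) implies (4.2) by the definition of $A^F$. Conversely, take a feasible policy, and let $R$ be the set of augmented states that it visits with positive probability. An action taken with positive probability at $x\in R$ obeys the constraint, and each of its successors is visited with positive probability. So this action lies in $A_R(x)$.

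Every $x\in R$ has such an action, so $R\subseteq X_n$ implies $R\subseteq X_{n+1}$. Hence $R\subseteq X_\infty$ and $A_R(x)\subseteq A^F(x)$. There are only countably many finite histories, so (b) follows.

If $x_0$ is feasible, then $x_0\in R\subseteq X_\infty$. If $x_0\in X_\infty$, then by (a) we can choose an action of $A^F$ at every step, and the process stays in $X_\infty$. This policy is feasible, which proves (c). ∎

### 5.2 Feasibility Thresholds

The next lemma expresses the sets $X_n$ by thresholds.

**Lemma 5.2.** *For every $n$:*

a. *If $K=1$, then $(s,y)\in X_n$ if and only if $y\le b_n(s)$.*

b. *For any $K$, $(s,y)\in X_n$ if and only if $y\le m$ for some $m\in M_n(s)$.*

*Proof.* Both claims hold for $n=0$. For the induction step, note that

$$y+c\le\sigma\ \text{ and }\ (y+c)^+\le f\quad\Longleftrightarrow\quad f\ge0\ \text{ and }\ y\le\min\{\sigma,f\}-c. \tag{5.1}$$

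Take $c=c(s,a)$. By the induction hypothesis, $a\in A_{X_n}(s,y)$ exactly when the left side holds with $f=f_{b_n}(s,a)$ in case (a), or with $f=\min_{s'}m_{s'}$ for some choice of $m_{s'}\in M_n(s')$ in case (b). Taking the union over $a$ of the right side gives the claims for $n+1$. ∎

### 5.3 Termination

It remains to show that finitely many iterations suffice. For a scalar cost, this follows from a fact about convergent sequences.

**Lemma 5.3.** *Let $I$ and $C\subset\mathbb R$ be finite sets, and let $(v_n)$ be a convergent sequence in $\mathbb R^I$. Suppose that for all large $n$ and every $i\in I$, there is $j\in I$ with $v_{n+1}(i)-v_n(j)\in C$. Then $(v_n)$ is eventually constant.*

*Proof.* Let $v$ be the limit, and put $e_n=v_n-v$. For $i,j$ as in the hypothesis, the difference $e_{n+1}(i)-e_n(j)$ lies in the fixed finite set

$$\{\kappa-v(i')+v(j'):\ \kappa\in C,\ i',j'\in I\}.$$

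Since $e_n\to0$, from some $n_0$ onward this difference is smaller in absolute value than every nonzero element of the set. It is therefore zero.

Thus, for $n\ge n_0$, every entry of $e_{n+1}$ is an entry of $e_n$, and hence of $e_{n_0}$. The sequence $(e_n)$ takes finitely many values and tends to zero, so it is eventually zero. ∎

*Proof of Theorem 4.1(b).* The operator $\mathcal F$ is monotone and $b_0\equiv+\infty$. Hence $(b_n)$ is nonincreasing, and every fixed point of $\mathcal F$ lies below every $b_n$.

A finite value of $b_n(s)$ is at least $\min\{\sigma,0\}-\max c$. So each sequence $b_n(s)$ either reaches $-\infty$ or has a real limit. Let $I$ consist of the states with a real limit, together with an extra index $*$ for which $b_n(*)=\sigma$ for all $n$.

For large $n$, the states outside $I$ have value $-\infty$. For each state $s\in I$, the definition of $\mathcal F$ then gives

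$$b_{n+1}(s)=b_n(j)-c(s,a)\quad\text{for some } j\in I,\ a\in A(s).$$

Lemma 5.3 applies, with $C$ consisting of $0$ and the numbers $-c(s,a)$. Thus $(b_n)$ is constant from some index $T$ onward. The function $b_T$ is a fixed point, and therefore the greatest one. Lemmas 5.1(c) and 5.2(a) give the feasibility criterion. ∎

*Proof of Theorem 4.1(c).* If the horizon is finite, backward induction on $t$ shows that for $s\in S_t$, the set $M_n(s)$ is independent of $n\ge N+1-t$. So $T=N+1$ works.

If the data are commensurable and $n\ge1$, then every vector in $M_n(s)$ lies in $\prod_k q_k\mathbb Z$. It also lies between $\min\{\sigma,0\}-c(s,a)$ and $\sigma-c(s,a)$ for some $a$. There are finitely many such vectors. By Lemma 5.2(b), the decreasing sequence $(X_n)$ takes finitely many values, so it stabilizes.

In both cases, Lemmas 5.1(c) and 5.2(b) give the criterion. ∎

For $K=1$, the feasibility algorithm is therefore to iterate $\mathcal F$ until nothing changes, and to accept the initial state $s$ when $y^*(s)\ge0$. For a finite horizon, $y^*=\mathcal F\{y^*\}$ is a backward recursion that starts from $y^*(s)=\sigma-d_N(s)+\rho$ on $S_N$.

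**Remark.** The thesis also applies $\mathcal F$ coordinatewise when $K\ge2$. The proof of (b), with indices $(s,k)$ and $(*,k)$, shows that this iteration also reaches its greatest fixed point in finitely many steps, for arbitrary real data. However, that fixed point does not determine feasibility (Section 7.2).

## 6 Objective Function Optimization

Since the feasible policies are now known, all three objectives can be treated together.

*Proof of Theorem 4.1(d) and (e).* Fix $x_0\in X_\infty$. The deficit is a function of the original history, so a policy of the restricted MDP is a BCP policy that uses only actions from $A^F$. By Lemma 5.1(b), these are exactly the feasible policies, up to histories of probability zero. The law of the state-action sequence is the same in both descriptions. Hence the values and the optimal policies coincide.

By (4.1), lowering $y_0$ keeps every feasible policy feasible, and it leaves the rewards unchanged. So $J$ is nonincreasing in $y$, which proves (d).

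The restricted MDP can reach only countably many states from $x_0$, and only finitely many if the horizon is finite. For the first two objectives, Section 2.1 therefore gives

$$J(s,y)=\max_{a\in A^F(s,y)}\Big\{r(s,a)+\gamma\sum_{s'\in\operatorname{Succ}(s,a)}p(s'|s,a)\,J\big(s',(y+c(s,a))^+\big)\Big\}, \tag{6.1}$$

with $\gamma=1$ for a finite horizon. It also shows that choosing a maximizing action is optimal. For the average objective with finitely many reachable states, apply the third fact of Section 2.1.

Finally, suppose that the data are commensurable. For $t\ge1$, the $k$-th coordinate of $y_t$ lies in $[0,(\sigma^k)^+]$ and in $q_k\mathbb Z\cup(y_0^k+q_k\mathbb Z)$. So only finitely many states are reachable. ∎

The optimization algorithms of [Gol16] are the usual algorithms applied to the restricted MDP. Its finite horizon algorithm without precomputed thresholds also follows. Set $J=-\infty$ outside $X_\infty$, and maximize in (6.1) over all $a$ with $y+c(s,a)\le\sigma$. Every added action has a successor of value $-\infty$, so by Lemma 5.1(a) the equation holds at every augmented state.

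## 7 Examples

These examples explain the form of the theorem and are not used in its proof.

### 7.1 Small Decrements

A footnote to Lemma 6.2 of [Gol16] proposes termination for real data on the grounds that each decrease of $f_{b_n}$ is at least the smallest positive value of $d-\rho$. This bound is false.

Take two states that are visited alternately, with one action each and costs $2$ and $\varepsilon\in(0,1)$. Let $\rho=1$ and $\sigma=2$. Then

$$b_1=(1,\,3-\varepsilon),\qquad b_2=(1,\,2-\varepsilon),\qquad b_3=(1-\varepsilon,\,2-\varepsilon).$$

At the second state, $f_{b_n}$ drops by $\varepsilon$, while the proposed bound is $1$. The conclusion of the footnote is nevertheless true, by Section 5.3.

### 7.2 One Threshold Is Not Enough for Two Costs

Let $K=2$ and $\sigma=\rho=(0,0)$. The initial state $s$ has two actions, with costs $(1,0)$ and $(0,1)$. Both lead to an absorbing state of zero cost.

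The pair $(s,y)$ is feasible exactly when $y\le(-1,0)$ or $y\le(0,-1)$. The coordinatewise supremum of these deficits is $(0,0)$, which is also the output of Algorithm 4 of the thesis. Yet $(s,0)$ is infeasible, since both actions violate (1.1) at once. Thus Lemma 4.6(a,c) of [Gol16] fails for $K=2$.

### 7.3 Finitely Many Thresholds Need Not Be Enough

Take an infinite horizon, one state, $\sigma=\rho=(1,1)$ and an irrational $\alpha\in(0,1)$. There are two actions, with $c=(\alpha,-\alpha)$ and $c=(\alpha-1,1-\alpha)$.

Every deficit $(u,1-u)$ with $0\le u\le1$ is feasible. Choose the first action if $u+\alpha\le1$, and the second otherwise. Then $y+c$ has the same form again.

No deficit $(u,w)$ with $u+w>1$ is feasible. Indeed, let $Z_t$ be the first coordinate of $c_0+\dots+c_t$, so that the second is $-Z_t$. By (4.1), feasibility would confine $Z_t$ to the interval $[w-1,\,1-u]$, whose length is less than $1$. But $Z_t\equiv(t+1)\alpha\pmod 1$, and these numbers are dense modulo $1$.

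So there are infinitely many maximal feasible deficits. By Lemma 5.2(b), $X_n\ne X_\infty$ for every $n$. The hypothesis of Theorem 4.1(c) therefore cannot be dropped.

## 8 Summary, Conclusion and Future Work

The reduction of a finite BCP to an unconstrained MDP rests on one inclusion: a feasible policy visits only states of $X_\infty$. The thresholds come from the equivalence (5.1). For a scalar cost, Lemma 5.3 shows that they are reached in finitely many steps for all real data. For vector costs, finite sets of thresholds suffice when the horizon is finite or the data are commensurable.

We leave two questions open.

1. When infinitely many augmented states are reachable, under what conditions does an average-optimal policy exist?
2. With incommensurable vector costs and an infinite horizon, can feasibility be determined by another finite procedure?

## Bibliography

[BBN20] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda and U. Topcu. Qualitative Controller Synthesis for Consumption Markov Decision Processes. arXiv:2005.07227, 2020.

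[BCD11] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster Algorithms for Mean-Payoff Games. *Formal Methods in System Design*, 38(2):97–118, 2011.

[Ber72] D. P. Bertsekas. Infinite-Time Reachability of State-Space Regions by Using Feedback Control. *IEEE Transactions on Automatic Control*, 17(5):604–613, 1972.

[BFL08] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. Infinite Runs in Weighted Timed Automata with Energy Constraints. In *Proceedings of FORMATS*, pages 33–47, 2008.

[BKN16] T. Brázdil, A. Kučera and P. Novotný. Optimizing the Expected Mean Payoff in Energy Markov Decision Processes. arXiv:1607.00678, 2016.

[Cru91] R. L. Cruz. A Calculus for Network Delay. I. Network Elements in Isolation. *IEEE Transactions on Information Theory*, 37(1):114–131, 1991.

[Gol16] M. Golan. *Burstiness-Constrained Markov Decision Processes*. M.Sc. thesis, supervised by N. Shimkin, Technion, 2016.

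[GS24] M. Golan and N. Shimkin. Markov Decision Processes with Burstiness Constraints. *European Journal of Operational Research*, 2024.

[Gun94] J. Gunawardena. Min-Max Functions. *Discrete Event Dynamic Systems*, 4:377–407, 1994.

[JLR13] L. Juhl, K. G. Larsen and J.-F. Raskin. Optimal Bounds for Multiweighted and Parametrised Energy Games. *Lecture Notes in Computer Science*, 8051:244–255, 2013.

[Koz20] A. Kozachinskiy. Polyhedral Value Iteration for Discounted Games and Energy Games. arXiv:2007.08575, 2020.

[Lin52] D. V. Lindley. The Theory of Queues with a Single Server. *Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.

[MZ24] J. McMahan and X. Zhu. Anytime-Constrained Reinforcement Learning. In *Proceedings of AISTATS*, 2024. arXiv:2311.05511.

[Piu06] A. B. Piunovskiy. Dynamic Programming in Constrained Markov Decision Processes. *Control and Cybernetics*, 35(3):645–660, 2006.

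[Put14] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2014.
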